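# A lower bound on the Vapnik-Chervonenkis dimension of convex n-hedron classifiers in three dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex $n$-hedron classifier gives one label to an intersection of $n$ halfspaces and the other label to the rest of the space. Takács proved that in the plane, leaving the label of the inner region unrestricted raises the Vapnik-Chervonenkis dimension by at most one. We show that in three dimensions the increase is linear in $n$. With a fixed inner label, at most $4n$ points of $\mathbb{R}^3$ can be shattered, by a theorem of Dobkin and Gunopulos. We construct $4n+\lfloor n/6\rfloor$ points in convex position that are shattered when the inner label is unrestricted.

## 1 Introduction

We use the notation of [1]. The families $\mathrm{MIN}(d,n)$ and $\mathrm{MAX}(d,n)$ consist of the mappings $\mathbb{R}^d\to\{+1,-1\}$ of the form

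$$\mathrm{sgn}\Big(\min_{1\le i\le n} f_i\Big)\qquad\text{and}\qquad \mathrm{sgn}\Big(\max_{1\le i\le n} f_i\Big),$$

respectively, where $f_1,\dots,f_n$ are affine functions and $\mathrm{sgn}(0)=1$. The convex region is labeled $+1$ in the first family and $-1$ in the second. Their union $\mathrm{MINMAX}(d,n)$ is the family of *convex $n$-hedron classifiers*. A family $\mathcal G$ *shatters* a finite set if it realizes every labeling of that set. Its *Vapnik-Chervonenkis (VC) dimension* $h(\mathcal G)$ is the largest size of a shattered set.

The two restricted families have the same VC dimension. Inclusion and Assouad's bound for the union of two families (see [1, 2]) give

$$h(\mathrm{MIN}(d,n))\ \le\ h(\mathrm{MINMAX}(d,n))\ \le\ 2h(\mathrm{MIN}(d,n))+1. \tag{1}$$

In the plane the left inequality is almost an equality. Here $h(\mathrm{MIN}(2,n))=2n+1$ [3], and Takács [1] proved that $h(\mathrm{MINMAX}(2,n))=2n+2$ for $n\ge2$. His upper bound rests on a structure theorem: apart from an exception with six points, a shattered planar set in general position is in convex position after one point is deleted. In convex position the free label does not help, since the maximum is still $2n+1$.

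In three dimensions, Dobkin and Gunopulos [4] proved that

$$h(\mathrm{MIN}(3,n))\le 4n. \tag{2}$$

A short derivation appears in the proof of Theorem 5.2 of [5]. Lower bounds were studied by Takács and Pataki [6], whose results include $h(\mathrm{MIN}(d,n))\ge dn$. For $d\ge4$ and $n\ge2$, Csikós, Mustafa and Kupavskii [7] showed that $h(\mathrm{MIN}(d,n))=\Theta(dn\log n)$. These results and (1) determine the order of magnitude of $h(\mathrm{MINMAX}(d,n))$. To our knowledge, however, it was not known whether the free label can add more than a constant. We prove that it does so already for $d=3$.

**Theorem 1.** *For every $n\ge1$, the family $\mathrm{MINMAX}(3,n)$ shatters a set of $4n+\lfloor n/6\rfloor$ points in convex position. Consequently*

$$h(\mathrm{MINMAX}(3,n))-h(\mathrm{MIN}(3,n))\ \ge\ \lfloor n/6\rfloor .$$

By (1) and (2) the difference is at most $4n+1$, so its order is exactly $n$. Thus the planar result does not extend to $\mathbb{R}^3$, even with an error of $o(n)$ and even for sets in convex position. We do not determine the leading constant: our result places $h(\mathrm{MINMAX}(3,n))$ between $\lfloor 25n/6\rfloor$ and $8n+1$.

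## 2 Concepts for the proof

All point sets below are finite subsets of $\mathbb{R}^3$, with coordinates $(x,y,z)$. We call the two labels red and blue.

**Definition 1.** An affine function *cuts off* $S$ from $\mathcal P$ if it is positive on $S$ and negative on $\mathcal P\setminus S$. A subset $S\subseteq\mathcal P$ is a *cap* of $\mathcal P$ if it is cut off by a function whose $z$-coefficient is positive.

The empty set is a cap. We will use the following observations.

- A set cut off by a function of $x$ and $y$ alone is a cap, because a small positive multiple of $z$ can be added to the function.
- A function that cuts off a set still does so after a sufficiently small movement of the points.
- If every one-point subset of $\mathcal P$ is a cap, then $\mathcal P$ is in *convex position*, meaning that all its points are vertices of its convex hull.

**Definition 2.** A set $\mathcal P$ is *$k$-coverable* if, for every red-blue coloring, $\mathcal P$ is the union of at most $k$ monochromatic caps of $\mathcal P$.

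The caps of the two colors are counted together. This lets us exploit the free label.

**Lemma 1.** *Every $(2n+1)$-coverable set is shattered by $\mathrm{MINMAX}(3,n)$.*

*Proof.* Given a labeling, one of the two classes is a union of at most $n$ caps. Add empty caps if necessary, and let $f_1,\dots,f_n$ cut off these caps. If the class has label $+1$, use $\mathrm{sgn}(\max_i f_i)$. Otherwise use $\mathrm{sgn}(\min_i(-f_i))$. □

Coverable sets can be combined by the usual device of placing flattened copies on different faces of a convex surface.

**Lemma 2.** *Any two sets $\mathcal P,\mathcal Q$ have disjoint affine copies such that the copy of every cap of $\mathcal P$ or $\mathcal Q$ is a cap of their union. In particular, if $\mathcal P$ is $k$-coverable and $\mathcal Q$ is $l$-coverable, then this union is $(k+l)$-coverable.*

*Proof.* For small $\varepsilon>0$, apply the map

$$\Psi(x,y,z)=(-1+\varepsilon x,\ y,\ -1+\varepsilon x+\varepsilon^2z)$$

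to both sets, and then reflect the image of $\mathcal Q$ in the plane $x=0$. Suppose that $f=z-\alpha x-\beta y-\gamma$ cuts off a cap of $\mathcal P$. The function

$$\tilde f=z-x-\varepsilon\alpha(x+1)-\varepsilon^2(\beta y+\gamma)$$

satisfies $\tilde f\circ\Psi=\varepsilon^2f$, and its values on the copy of $\mathcal Q$ tend to $-2$ as $\varepsilon\to0$. So it cuts off the copied cap from the union when $\varepsilon$ is small. Caps of $\mathcal Q$ are handled by reflection. There are finitely many caps, so one $\varepsilon$ works for all of them. □

## 3 The proof

To shatter substantially more than $4n$ points, we need covers that use fewer than one cap for every two points, whatever the coloring. The second set in the next theorem has this property.

**Theorem 2.** *In $\mathbb{R}^3$ there are a $4$-coverable set of $8$ points and a $12$-coverable set of $25$ points. In both sets every one-point subset is a cap.*

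We first deduce Theorem 1. A single point is $1$-coverable. The three vertices of a horizontal triangle are $2$-coverable, since every subset of them is a cap. Write

$$n=6m+2s+t,\qquad s\in\{0,1,2\},\quad t\in\{0,1\}.$$

Using Lemma 2 repeatedly, combine $m$ copies of the $25$-point set, $s$ copies of the $8$-point set, $t$ triangles and one single point. The result is $(2n+1)$-coverable, because $12m+4s+2t+1=2n+1$. Its size is

$$25m+8s+3t+1\ =\ 4n+m+1-t\ \ge\ 4n+\lfloor n/6\rfloor .$$

Every one-point subset is a cap, so the set is in convex position. It is shattered by Lemma 1, and so are its subsets. Together with (2), this gives Theorem 1.

The rest of the paper proves Theorem 2. We call the $8$-point set the *block*. The $25$-point set consists of three blocks and one more point, the *apex*. We will show that either the apex can be covered together with one block at no extra cost, or two caps from different blocks can be merged. This alternative was suggested by the tree construction of Pach, Tardos and Tóth [8], where a vertex either shares its color with a child or has a monochromatic set of children.

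*Proof of Theorem 2.* Start with the following eight points. We name them by their indices, taken modulo $8$.

| point | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $x$ | −8 | −7 | −4 | −2 | 4 | 5 | 8 | 4 |
| $y$ | 0 | 1 | 4 | 4 | 4 | 3 | 0 | 0 |
| $z$ | 0 | 1 | 0 | 1 | 0 | 1 | 0 | 1 |

Their projections to the $xy$-plane lie in cyclic order on the boundary of a trapezoid $T$. The even points project to the corners of $T$, and one odd point projects to the interior of each edge. Point $7$ belongs to the bottom edge.

The block $\mathcal B$ is obtained by a sufficiently small movement of the odd points. Their projections are moved into the interior of $T$, and points $3$ and $7$ are raised slightly, while points $1$ and $5$ stay at height $1$.

We need four kinds of subsets.

- An *arc* is a set of at most four cyclically consecutive points, at least one of which is even.
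- A *side* is a set $\{i,i+2\}$ with $i$ even.
- A *rim set* is an arc or a side.
- A *hook* is a set $\{i,i+1,i+3\}$ with $i$ even.

Each of these families is invariant under the rotation $i\mapsto i+2$.

**Lemma 3.** *If the movement is small enough, then the block has the following properties.*

1. *All rim sets, all hooks, and all subsets of $\{1,3,5,7\}$ other than $\{1,5\}$ are caps.*
2. *Every rim set that avoids $7$ and differs from $\{6,0\}$ is cut off by a function $y-\alpha x-\beta$.*
3. *Each of the sets $\{6,0\}$ and $\{6,7,0\}$ is cut off by a function $c-y$.*

*Proof.* We first find functions that work before the movement. There are finitely many of them, so they still work afterwards.

Given an arc, choose points $u,v$ on the boundary of $T$, one in each of the two open gaps between the arc and the remaining points. Both parts of the boundary between $u$ and $v$ contain a corner. Hence $u$ and $v$ lie in the interiors of different edges, and the line $uv$ strictly separates the projection of the arc from the other projections. So every arc is a cap.

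If the arc avoids $7$, we can arrange that it lies above the line $uv$ in the $xy$-plane, as property 2 requires.

- If the arc contains neither $0$ nor $6$, then $u$ and $v$ lie on the upper boundary of $T$, with the arc between them. This boundary is the graph of a concave function, so the arc is above the line.
- If the arc contains $0$, then it does not contain $6$. One of the two points, say $u$, lies on the bottom edge between $7$ and $0$. Choose it so close to $0$ that it is to the left of $v$. The line then has positive slope and passes below $0$.
- If the arc contains $6$, choose $u$ on the bottom edge so close to $6$ that it is to the right of $v$. The line then has negative slope and passes below $6$.

The four hooks are cut off by the following functions, whose values at the original points are listed.

| hook | function | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|---|
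| $\{0,1,3\}$ | $-x+6z-6$ | 2 | 7 | −2 | 2 | −10 | −5 | −14 | −4 |
| $\{2,3,5\}$ | $-x+8y+15z-32$ | −24 | −2 | 4 | 17 | −4 | 2 | −40 | −21 |
| $\{4,5,7\}$ | $3x+4y+15z-26$ | −50 | −28 | −22 | −1 | 2 | 16 | −2 | 1 |
| $\{6,7,1\}$ | $x-8y+17z$ | −8 | 2 | −36 | −17 | −28 | −2 | 8 | 21 |

The original points $1,3,5,7$ form a convex quadrangle in the plane $z=1$. Every subset of them other than the diagonals $\{1,5\}$ and $\{3,7\}$ is cut off from these four points by an affine function $\psi(x,y)$. For small $\delta>0$, the function $z-1+\delta\psi$ cuts off the same subset from all eight points.

The remaining sets are treated after the movement. The set $\{3,7\}$ is now cut off by a function $z-c$. Each edge of $T$ now contains only the projections of its two corners. So for small $\delta>0$, the sides $\{0,2\}$, $\{2,4\}$, $\{4,6\}$, $\{6,0\}$ are cut off by

$$y-x-8+\delta,\qquad y-4+\delta,\qquad y+x-8+\delta,\qquad \delta-y,$$

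respectively. Finally, $\tfrac12-y$ cuts off $\{6,7,0\}$. □

**Lemma 4.** *If $S\subseteq\mathcal B$ contains an even point, then $S=A\cup C$, where $A$ is a rim set avoiding $7$ and $C$ is a cap, possibly empty.*

*Proof.* Let $E$ and $O$ be the sets of even and odd points of $S$.

Suppose first that $E$ is a single point or a side. If $O\ne\{1,5\}$, take $A=E$ and $C=O$. If $O=\{1,5\}$, split $S$ into $S\cap\{0,1,2\}$ and $S\cap\{4,5,6\}$. Each part is an arc or a single odd point, and at least one is an arc. Take that part as $A$ and the other as $C$.

In the remaining cases we split $S$ either into two disjoint rim sets or into a side and a hook. This suffices, because one of two disjoint sets avoids $7$, and so does every side. The existence of such a splitting is invariant under the rotation $i\mapsto i+2$, so there are three cases.

- *$E=\{0,4\}$.* Use the arcs $S\cap\{7,0,1\}$ and $S\cap\{3,4,5\}$.

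- *$E=\{2,4,6\}$.* The set $S\cap\{1,2,3,4\}$ is a rim set unless it equals $\{1,2,4\}$. When it is a rim set, pair it with the arc $S\cap\{5,6,7\}$. Likewise $S\cap\{4,5,6,7\}$ is a rim set unless it equals $\{4,6,7\}$, and it can be paired with the arc $S\cap\{1,2,3\}$. If both attempts fail, then $S=\{1,2,4,6,7\}$. This is the union of the side $\{2,4\}$ and the hook $\{6,7,1\}$.

- *$E=\{0,2,4,6\}$.* After a rotation, $O$ is one of
$$\emptyset,\quad\{1\},\quad\{1,3\},\quad\{1,5\},\quad\{1,3,5\},\quad\{1,3,5,7\}.$$
In each case both $S\cap\{0,1,2,3\}$ and $S\cap\{4,5,6,7\}$ are rim sets. □

By Lemma 3, every one-point subset of $\mathcal B$ is a cap, and a set of odd points is either a cap or the union of the caps $\{1\}$ and $\{5\}$. With Lemma 4, this settles the $8$-point part of Theorem 2.

**Corollary 1.** *Every subset of $\mathcal B$ is a union of at most two caps. In particular, $\mathcal B$ is $4$-coverable.*

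Now we place three blocks and the apex. Put

$$a=(0,0,-1),\qquad q_1=(4,0,0),\qquad q_2=(1,1,0),\qquad q_3=(0,4,0),$$

and define the affine functions

$$\begin{aligned}
G_1&=z+1-x/4-y, &\qquad K_1&=y,\\
G_2&=z+1-x/2-y/2, & K_2&=x-y,\\
G_3&=z+1-x-y/4, & K_3&=x.
\end{aligned}$$

Both $G_j$ and $K_j$ vanish at $a$ and at $q_j$, and $G_j(q_k)<0$ for $k\ne j$. For each $j$, the functions $K_j,z,G_j$ form an affine coordinate system with origin $q_j$.

Let $\varepsilon>0$. Define the copy $\mathcal B_j$ of the block by sending each point $(\xi,\eta,\zeta)\in\mathcal B$ to the unique point at which

$$K_j=\varepsilon\xi,\qquad z=-\varepsilon^2\eta,\qquad G_j=\varepsilon^2\eta+\varepsilon^3\zeta. \tag{3}$$

As $\varepsilon\to0$, all points of $\mathcal B_j$ tend to $q_j$. For $S\subseteq\mathcal B$, write $S_j$ for its copy in $\mathcal B_j$. The apex is $p=(0,0,-1+\varepsilon)$, and the $25$-point set is

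$$\mathcal P=\{p\}\cup\mathcal B_1\cup\mathcal B_2\cup\mathcal B_3 .$$

Call $\{6,0\}$ and $\{6,7,0\}$ the *bottom sets* of the block.

**Lemma 5.** *For sufficiently small $\varepsilon$, the following sets are caps of $\mathcal P$:*

1. *the set $\{p\}$, and $S_j$ for every cap $S$ of $\mathcal B$;*
2. *$A_j\cup\{p\}$, for every rim set $A\ne\{6,0\}$ that avoids $7$;*
3. *$D_j\cup D'_k$, for any bottom sets $D,D'$ and any $j\ne k$.*

*Proof.* There are finitely many sets to consider, so it is enough to treat each one for all sufficiently small $\varepsilon$.

For part 1, the function $1-x-y$ cuts off $\{p\}$. Next suppose that $\zeta-\alpha\xi-\beta\eta-\gamma$ cuts off $S$ from $\mathcal B$, and consider

$$G_j+z-\varepsilon^2\alpha K_j+\varepsilon\beta z-\varepsilon^3\gamma .$$

By (3), its values on $\mathcal B_j$ are $\varepsilon^3(\zeta-\alpha\xi-\beta\eta-\gamma)$. Its value at $p$ tends to $-1$, and its values on $\mathcal B_k$ for $k\neq j$ tend to $G_j(q_k)<0$. Its $z$-coefficient is $2+\varepsilon\beta>0$. Hence $S_j$ is a cap of $\mathcal P$.

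For part 2, Lemma 3 gives a function $\eta-\alpha\xi-\beta$ that cuts off $A$ from $\mathcal B$. Consider

$$G_j-\varepsilon\alpha K_j-\varepsilon^2\beta ,$$

whose $z$-coefficient is $1$. Its values on $\mathcal B_j$ are $\varepsilon^2(\eta-\alpha\xi-\beta+\varepsilon\zeta)$, which have the required signs for small $\varepsilon$. Its value at $p$ is $\varepsilon-\varepsilon^2\beta>0$. On the other blocks its values again tend to $G_j(q_k)<0$.

For part 3, Lemma 3 gives functions $c-\eta$ and $c'-\eta$ that cut off $D$ and $D'$ from $\mathcal B$. The projections of $q_1,q_2,q_3$ are not collinear. So there is an affine function $L(x,y)$ with value $c$ at $q_j$, value $c'$ at $q_k$, and value $-1$ at the third of these points. Consider

$$\varepsilon^{-2}z+L .$$

Its values tend to $c-\eta$ on $\mathcal B_j$, to $c'-\eta$ on $\mathcal B_k$, and to $-1-\eta<0$ on the third block. Its value at $p$ tends to $-\infty$. Therefore $D_j\cup D'_k$ is a cap of $\mathcal P$. □

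Fix such an $\varepsilon$. By part 1 of Lemma 5, every one-point subset of $\mathcal P$ is a cap. Now color $\mathcal P$ arbitrarily, naming the colors so that $p$ is red. A *cover* of a subset of $\mathcal P$ will mean a family of monochromatic caps of $\mathcal P$ whose union is that subset. By Corollary 1 and Lemma 5, each color class of each block has a cover with at most two members.

**Lemma 6.** *For each $j$, at least one of the following holds:*

- *(i) $\mathcal B_j\cup\{p\}$ has a cover with at most four members;*
- *(ii) $\mathcal B_j$ has a cover with at most four members, one of which is the copy of a bottom set.*

*Proof.* Let $R\subseteq\mathcal B$ correspond to the red points of $\mathcal B_j$. If $R$ contains an even point, write $R=A\cup C$ as in Lemma 4.

- If $A\ne\{6,0\}$, use the red caps $A_j\cup\{p\}$ and $C_j$, and at most two blue caps. This gives (i).
- If $A=\{6,0\}$, use the red caps $A_j$ and $C_j$, and at most two blue caps. This gives (ii).

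Now suppose that $R$ contains no even point.

- If $R\ne\{1,5\}$, use the red caps $R_j$ and $\{p\}$, and at most two blue caps. This gives (i).
- If $R=\{1,5\}$, use the copies of $\{1\}$, $\{5\}$, $\{2,3,4\}$ and $\{6,7,0\}$. This gives (ii). □

If (i) holds for some block, then this block and the apex need at most four caps together. Each of the other two blocks needs at most four, so $12$ caps cover $\mathcal P$.

Otherwise (ii) holds for all three blocks. Their covers have at most $12$ members in total, including one monochromatic bottom set from each block. Two of these three bottom sets have the same color. By part 3 of Lemma 5, their union is a single monochromatic cap. So at most $11$ caps cover the three blocks, and adding $\{p\}$ gives a cover of $\mathcal P$ with at most $12$ members.

Thus $\mathcal P$ is $12$-coverable. This completes the proof of Theorem 2, and with it the proof of Theorem 1. □

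## References

[1] G. Takács. The Vapnik-Chervonenkis dimension of convex n-gon classifiers. *HEJ*, manuscript no. ANM-071203-A.

[2] P. Assouad (1983). Densité et dimension. *Annales de l'Institut Fourier*, 33:233–282.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36:929–965.

[4] D. P. Dobkin, D. Gunopulos (1995). Concept learning with geometric hypotheses. *Proceedings of the 8th Annual Conference on Computational Learning Theory*.

[5] N. Alon, S. Smorodinsky (2025). Extended VC-dimension, and Radon and Tverberg type theorems for unions of convex sets. arXiv:2506.17777.

[6] G. Takács, B. Pataki (2007). Lower bounds on the Vapnik-Chervonenkis dimension of convex polytope classifiers. *Proceedings of the 11th International Conference on Intelligent Engineering Systems*.

[7] M. Csikós, N. H. Mustafa, A. Kupavskii (2019). Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research*, 20(81):1–8.

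[8] J. Pach, G. Tardos, G. Tóth (2009). Indecomposable coverings. *Canadian Mathematical Bulletin*, 52:451–463.
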